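# MIXED-INTEGER SETS WITH A FIXED NUMBER OF INTEGER VARIABLES HAVE COMPACT FORMULATIONS UP TO AN INTEGRALITY TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a polytope with $m$ inequalities, any number of continuous variables, and $k$ integer variables bounded by $N$. Writing its mixed-integer hull as a union of polyhedra takes about $N^k$ pieces. We construct a linear extended formulation of size $m(k/\varepsilon)^{O(k^2)}(\log N)^{O(1)}$ that is exact up to the integrality tolerance $\varepsilon\le1/2$. It contains the hull, and each of its points is a convex combination of points of the polytope whose integer variables are within $\varepsilon$ of integers.

For fixed $k$ we also obtain an exact formulation, of size polynomial in $m$, $D$ and $\log N$, when the integer variables have denominator at most $D$ at the vertices of all restrictions of the polytope to integer unit cubes. In the first result, a power of $\log N$ is unavoidable. A power of $1/\varepsilon$ is unavoidable for constructions that, like ours, use the polytope as a black box.

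**Keywords:** Mixed Integer Sets, Extended Formulations, Unions of Polyhedra, Fixed Dimension, Hashing

## 1 Introduction

Let $P=\{(z,x)\in\mathbb R^k\times\mathbb R^n: Az+Gx\le d\}$ be a nonempty polytope with $m$ inequalities, on which $\|z\|_\infty\le N$ for an integer $N\ge2$. We ask how large a linear program must be to describe
$$P_I=\operatorname{conv}\{(z,x)\in P: z\in\mathbb Z^k\}$$
when $k$ is fixed and $n,m,N$ are not.

An *extended formulation* of a set is a linear system that projects onto it, and its *size* is the number of its variables and constraints. We call it *compact* if its size is polynomial in $m$ and $\log N$. For $0<\varepsilon\le1/2$ let
$$P_\varepsilon=\operatorname{conv}\{(z,x)\in P: \text{every } z_i \text{ is within } \varepsilon \text{ of an integer}\}.$$
This is the hull of the solutions accepted by a solver with integrality tolerance $\varepsilon$. The constraints of $P$ are not relaxed.

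By Lenstra's theorem [13], optimization over $P_I$ takes polynomial time for fixed $k$. A formulation gives something that an algorithm does not: it is written down once, serves all objective functions, and can be added to any model that contains the set as a substructure. To our knowledge, no counterpart of Lenstra's theorem for formulations was available, even for $k=1$ and $\varepsilon=1/4$.

Our main result (Theorem 7) is an extended formulation of a polytope $Q$ with
$$P_I\subseteq Q\subseteq P_\varepsilon,\qquad\text{of size}\qquad m\,(k/\varepsilon)^{O(k^2)}(\log N)^{O(1)}.$$
Nothing is assumed about $A$, $G$ or $d$, and the exponent of $\log N$ does not depend on $k$. The construction is explicit, and it extends to compact convex sets and to unbounded rational polyhedra. The exponents are large, and we make no claim of practicality.

The method also gives two exact results. For any $k$, one compact formulation implies all unstrengthened Gomory cuts whose right-hand sides are bounded away from the integers (Proposition 4). For fixed $k$, the hull $P_I$ itself has a compact formulation under a bound on denominators (Theorem 9). We do not obtain an exact compact formulation for every $P$, and Section 4 shows that the method cannot give one.

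Our approach is to impose many small unions of polyhedra on the same point. The pieces of each union correspond to the values of a hash function of the binary digits of a few integer linear forms in $z$. A small linear system links the weights of the pieces, and guarantees that on average they isolate any prescribed value of these forms. The errors are paid for by the slack that a valid inequality has far from the region that it cuts off.

The starting point is the paper of Conforti and Wolsey [8]. They split three mixed-integer sets into few pieces according to residues and apply the theorem of Balas [2]. Their pieces are few because the capacities are constant or divisible.

Hildebrand, Oertel and Weismantel [10] compute $P_I$ in polynomial time when $k+n$ is fixed, or when $k$ is fixed and $P$ is given by its vertices. They also give an example with $k=1$ and exponentially many facets, and leave open whether it has a compact formulation. Theorem 9 covers it. Bhardwaj and Narayanan [5] give compact formulations for certain split closures with two integer directions.

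The closest general result is due to Cevallos, Weltge and Zenklusen [6]. Using flatness, they obtain a formulation of size $m(1+k/\delta)^{O(k)}$ whose error in any objective is at most $\delta$ times the range of that objective over $P_I$. This error scales with the set, whereas our tolerance is absolute. By Proposition 10, no bound independent of $N$ can give our guarantee.

Several ingredients come from elsewhere. Comparing numbers by hashing their prefixes is standard in communication complexity [16], and protocols are turned into formulations in [4, 9]. Lemma 1 builds on tree hashing [17], the sum-check argument [14] and the linear description of randomized strategies [12]. The shifted grids in Theorem 3 are of the kind used in [7]. Lemma 5 is a quantitative relative of the finiteness and projection theorems for lattice-free polytopes in [1, 15].

## 2 Unions of polyhedra indexed by hash values

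For a bounded convex set $C$, let $\hat C=\{(\lambda,\lambda y):\lambda\ge0,\ y\in C\}\cup\{0\}$. The first coordinate $\lambda(w)$ of $w\in\hat C$ is its *mass*. We identify $y$ with $(1,y)$ and extend affine functions on $C$ to linear functions on $\hat C$. Balas' theorem states that $y\in\operatorname{conv}(\bigcup_iC^i)$ if and only if $(1,y)=\sum_iw^i$ with $w^i\in\hat C^i$.

A *scheme* $\Psi$ is a system in $y$, in vectors $w^i\in\hat C$ and in scalar variables, whose other constraints do not depend on $C$. These constraints are of two kinds:

- linear equations, with scalar coefficients, among $(1,y)$ and the vectors $w^i$, which in particular express $(1,y)$ as a sum of some of the $w^i$;
- linear constraints on the scalar variables, the masses and certain *designated* coordinates of the vectors.

The projection on $y$ is a convex set $\Psi(C)\subseteq C$. The *size* of the scheme is the number of its variables and constraints, a vector or a vector equation counting once. If $P$ is a nonempty polytope with $m$ inequalities, a scheme of size $K$ gives an extended formulation of $\Psi(P)$ of size $O(Km)$.

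A sum of members of $\hat C$ that has mass zero is zero, so homogenizing a scheme describes exactly the cone over $\Psi(C)$. Hence schemes can be composed, which multiplies their sizes, and intersected, which adds them. All the schemes below can be written down in time polynomial in their size and in the length of their input.

The first lemma gives a family of hash functions together with a small linear proof that collisions are rare. Part (b) holds for all points of the cone, including those that do not come from a distribution on $\{0,1\}^B$. We write $\mathbb E_h$ for the average over $h\in H$.

**Lemma 1** *Let $B\ge1$ and $0<\delta\le1/2$. There are a finite field $\mathbb F$, an indexed family $H$ of linear maps from $\mathbb F^B$ to a vector space $V$, and polyhedral cones $T_{l,c}\subseteq\mathbb R_+\times\mathbb R_+^{H\times V}$ for $1\le l\le B$, $c\in\{0,1\}$, with the following properties.*

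*(a) If $u\in\{0,1\}^B$ and $u_l=c$, then $(1,\pi^u)\in T_{l,c}$, where $\pi^u(h,v)$ is $1$ if $h(u)=v$ and $0$ otherwise.*

*(b) If $a\in\{0,1\}^B$, $a_l\ne c$ and $(\mu,\pi)\in T_{l,c}$, then $\mathbb E_h\,\pi(h,h(a))\le\delta\mu$.*

*(c) $|H|$, $|V|$ and the size of an explicit extended formulation of each cone are $(B/\delta)^{O(1)}$.*

Proof: Let $L\ge2$ be the smallest integer with $L^L\ge B/\delta$, so that $L^{O(L)}=(B/\delta)^{O(1)}$. Let $\mathbb F$ have prime order $p$ with $12L^2\le p\le24L^2$. Write the entries of $u\in\mathbb F^B$ on the first $B$ leaves of the complete $L$-ary tree of height $L$, and $0$ on the other leaves.

A *seed* is a sequence of pairs $(\xi_\tau,\eta_\tau)\in\mathbb F^2$, $\tau=1,\dots,2L$. Given a seed, each node $\nu$ receives values $X_\nu(\tau)$ for $0\le\tau\le2L$. At a leaf they all equal its entry. At a node with children $\nu^0,\dots,\nu^{L-1}$, put $X_\nu(0)=0$ and
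$$X_\nu(\tau)=\sum_{i=0}^{L-1}\ \sum_{\sigma=0}^{\tau-1}X_{\nu^i}(\sigma)\,\xi_\tau^{\sigma}\,\eta_\tau^{i}\qquad(\tau\ge1).$$
This value is linear in $u$ and depends only on the first $\tau$ pairs of the seed. Let $H$ be indexed by the seeds, let $V=\mathbb F^{2L}$, and let $h(u)$ list the values of the root at times $1,\dots,2L$.

Fix $l$, and let $\nu_0,\dots,\nu_L$ be the path from leaf $l$ to the root. Let $\omega$ be a sequence of $\tau\le 2L$ pairs, and $H_\omega$ the set of seeds that begin with $\omega$. A *statement* is a triple $(j,\sigma,\gamma)$ with $0\le j\le L$, $j\le\sigma\le\tau$ and $\gamma\in\mathbb F$. It is *true for $u$* if $X_{\nu_j}(\sigma)=\gamma$, which depends only on $u$ and $\omega$.

We define cones $T(\omega;j,\sigma,\gamma)$ by backward induction on $\tau$. Their members are pairs $(\mu,\pi)$ with $\pi\in\mathbb R_+^{H_\omega\times V}$ and $\sum_v\pi(h,v)=\mu$ for all $h\in H_\omega$. If $j=L$, we also require $\pi(h,v)=0$ whenever $v_\sigma\ne\gamma$. If $j<L$ and $\tau=2L$, we require nothing more.

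Suppose that $j<L$ and $\tau<2L$, and let $\nu_j$ be child number $i$ of $\nu_{j+1}$. Let $\varphi$ range over the polynomials over $\mathbb F$ of degree at most $\tau$ whose coefficient of degree $\sigma$ is $\gamma$. Given $\varphi$ and $\xi\in\mathbb F$, let $\psi$ range over the polynomials of degree less than $L$ whose coefficient of degree $i$ is $\varphi(\xi)$. We require numbers $\alpha_\varphi,\alpha_{\varphi\xi\psi}\ge0$ and pairs $(\mu_{\xi\eta\gamma'},\pi_{\xi\eta\gamma'})$, for $\xi,\eta,\gamma'\in\mathbb F$, such that
$$\sum_\varphi\alpha_\varphi=\mu,\qquad\sum_\psi\alpha_{\varphi\xi\psi}=\alpha_\varphi,\qquad\mu_{\xi\eta\gamma'}=\sum_{\varphi,\psi:\ \psi(\eta)=\gamma'}\alpha_{\varphi\xi\psi},$$
$$(\mu_{\xi\eta\gamma'},\pi_{\xi\eta\gamma'})\in T(\omega';j,\sigma,\gamma)\cap T(\omega';j+1,\tau+1,\gamma'),$$
$$\pi=\sum_{\gamma'}\pi_{\xi\eta\gamma'}\quad\text{on }H_{\omega'}\times V.$$
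Here $\omega'$ is $\omega$ followed by $(\xi,\eta)$.

Put $T_{l,c}=T(\emptyset;0,0,c)$. The recursion has depth at most $2L$ and branching $2p^3$, and each step adds $p^{O(L)}$ variables and constraints. This proves (c).

For an input $u$, let $\varphi^u(Y)=\sum_{\sigma'\le\tau}X_{\nu_j}(\sigma')Y^{\sigma'}$. Let $\psi^u_\xi$ be the polynomial in $\eta_{\tau+1}$ that defines $X_{\nu_{j+1}}(\tau+1)$ when $\xi_{\tau+1}=\xi$. Its coefficient of degree $i$ is $\varphi^u(\xi)$. If the statement is true for $u$, put all the weight on $\varphi^u$ and $\psi^u_\xi$. The only statements that receive positive mass are then true for $u$, and (a) follows by induction.

Let $e(s,t)$ be the probability of fewer than $t$ successes in $s$ independent trials, each of which fails with probability $1/(4L)$.

**Claim:** *If $(j,\sigma,\gamma)$ is false for $a$ and $(\mu,\pi)\in T(\omega;j,\sigma,\gamma)$, then the average of $\pi(h,h(a))$ over $H_\omega$ is at most $e(2L-\tau,L-j)\,\mu$.*

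This is clear if $j=L$ or $\tau=2L$. Otherwise every admissible $\varphi$ differs from $\varphi^a$, so the two agree at fewer than $2L$ points $\xi$. At any other $\xi$, every admissible $\psi$ differs from $\psi^a_\xi$, so these agree at fewer than $L$ points $\eta$. Hence the mass $\mu_{\xi\eta\gamma'}$ with $\gamma'=\psi^a_\xi(\eta)$ averages at most $3L\mu/p\le\mu/(4L)$ over $(\xi,\eta)$.

For this value of $\gamma'$, apply induction to the old statement. For every other value, apply it to $(j+1,\tau+1,\gamma')$, which is false for $a$. With $s=2L-\tau$ and $t=L-j$ we have $e(s-1,t)\ge e(s-1,t-1)$, so the average is at most
$$\Big(\tfrac1{4L}\,e(s-1,t)+\big(1-\tfrac1{4L}\big)\,e(s-1,t-1)\Big)\mu=e(s,t)\,\mu.$$

This proves the Claim. Since $e(2L,L)\le\binom{2L}{L}(4L)^{-L}\le L^{-L}\le\delta$, part (b) follows. □

Now let $C$ be a bounded convex set with designated coordinates $\beta\in[0,1]^B$. Put $\beta^1_l=\beta_l$ and $\beta^0_l=1-\beta_l$. For $u\in\{0,1\}^B$, let $u^{<l}$ be $u$ with the entries $l,\dots,B$ set to zero.

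For $h\in H$, consider the layered network with nodes $(l,v)$, $0\le l\le B$, $v\in V$. For $c\in\{0,1\}$ it has an arc $(l,v,c)$ from $(l-1,v)$ to $(l,v+c\,h(e_l))$. The paths from $(0,0)$ to the last layer correspond to the strings $u\in\{0,1\}^B$, and the path of $u$ uses the arcs $(l,h(u^{<l}),u_l)$.

Let $\mathcal H(C)$ be the set of $y$ for which there are vectors $w(h,l,v,c)\in\hat C$ satisfying the following conditions.

1. For all $h$ and $l$, $\sum_{v,c}w(h,l,v,c)=(1,y)$. Moreover $\beta_l^{1-c}(w(h,l,v,c))=0$ for all $v$ and $c$.
2. For each $h$, the masses of these vectors form a unit flow from $(0,0)$ to the last layer.
3. For $j<l$ and $c'\in\{0,1\}$, the pair given by $\mu=\beta_j^{c'}(y)$ and $\pi(h,v)=\sum_c\beta_j^{c'}(w(h,l,v,c))$ lies in $T_{j,c'}$.

This is a scheme of size $(B/\delta)^{O(1)}$, consisting of one union for each pair $(h,l)$ and linking constraints.

**Lemma 2** *The set $\mathcal H(C)$ contains all points of $C$ with $\beta\in\{0,1\}^B$. Let $y\in\mathcal H(C)$, let $a\in\{0,1\}^B$, and let $d_l$ be the affine function $\beta_l^{1-a_l}=|\beta_l-a_l|$. Then there are $W_0,\dots,W_B$ with $W_l\in\hat C$ and $(1,y)-W_l\in\hat C$ such that:*

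*(i) $d_j(W_0)\le\delta d_j(y)$ for all $j$, and $1-\lambda(W_0)\le\sum_jd_j(y)$.*

*(ii) For $l\ge1$: $d_j(W_l)\le\delta d_j(y)$ for $j<l$, $\ d_l(W_l)=\lambda(W_l)$, and $d_l(y)\le\sum_{j=1}^l\lambda(W_j)$.*

Proof: If $\beta(y)=u$ is binary, put $(1,y)$ on the arcs of the path of $u$ and $0$ elsewhere. Condition 3 holds by Lemma 1(a) applied to $u^{<l}$.

For the second part define
$$W_0=\mathbb E_h\,w(h,B,h(a^{<B}),a_B),\qquad W_l=\mathbb E_h\,w(h,l,h(a^{<l}),1-a_l).$$
Condition 1 gives the memberships in $\hat C$, as well as $d_l(W_l)=\lambda(W_l)$ and $d_B(W_0)=0$. The remaining bounds involving $\delta$ follow from condition 3 and Lemma 1(b), applied to $a^{<l}$ with $c'=1-a_j$.

Fix $h$ and decompose its flow into paths. This gives a random string $u$, and $\Pr[u_l\ne a_l]=d_l(y)$ by condition 1. If $u=a$, its path uses the arc that defines $W_0$. If $u_l\ne a_l$, then $u$ first differs from $a$ at some $j\le l$, and its path uses the arc that defines $W_j$. Averaging over $h$ gives the two bounds on the masses. □

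From now on every set $C$ has $z\in[-N,N]^k$ among its coordinates. A scheme with designated coordinates $z$ is *valid* if $\Psi(C)$ always contains the points of $C$ with $z\in\mathbb Z^k$. It *certifies* a function $g:[-N,N]^k\to\mathbb R\cup\{+\infty\}$ if, for every $C$ and every affine function $\ell$,
$$\ell(y)\ge g(z)\ \text{ on } C\quad\Longrightarrow\quad\ell\ge0\ \text{ on }\Psi(C).$$
Every scheme, including the identity $\Psi(C)=C$, certifies the nonnegative functions. Certification is preserved under positive scaling of $g$. An intersection of valid schemes is valid and certifies whatever one of them certifies.

The following theorem is a rule for branching on all the values of $Uz$ at a cost polylogarithmic in their range.

**Theorem 3** *Let $\Psi$ be a valid scheme of size $K$, let $U\in\mathbb Z^{r\times k}$, and let $R\ge1$ and $N'\ge2$ be integers with $\|Uz\|_\infty\le N'$ on $[-N,N]^k$. There is a valid scheme $\Phi$ of size $K(2rR)^{O(r)}(\log N')^{O(1)}$ that certifies every function $g$ with the following two properties.*

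*(G) For some $t\in\mathbb R^r$, $\ g(z)\ge\|Uz-t\|_\infty/R-1$ for all $z$.*

*(B) For every $s\in\mathbb Z^r$, $\Psi$ certifies $g(z)+R\|Uz-s\|_1$.*

Proof: Let $b$ be the smallest integer with $2^{b-1}>2N'$, and put
$$B=rb,\qquad q=2^{12}r^3R,\qquad\delta=\frac1{2RqB^3}.$$
Identify the positions $l=1,\dots,B$ with the pairs $(i,c)$, $0\le i<b$, $1\le c\le r$, ordered by nonincreasing *scale* $i=i(l)$. The *shifts* are the numbers
$$\theta=N'+\frac{\nu\,q2^{b-1}}{2B+1},\qquad\nu=0,\dots,2B.$$
For a shift $\theta$ and a residue $\rho\in\{0,\dots,q-1\}^r$, let $C_{\theta\rho}$ be the set of $(y,\beta)\in C\times[0,1]^B$ with
$$(Uz)_c+\lfloor\theta\rfloor=\rho_c+q\sum_{i=0}^{b-1}2^i\beta_{i,c}\qquad\text{for }c=1,\dots,r.\tag{1}$$
Define
$$\Phi(C)=\bigcap_\theta\ \operatorname{proj}_y\ \operatorname{conv}\bigcup_\rho\mathcal H\big(\mathcal H(\Psi(C_{\theta\rho}))\big).$$
This scheme has size $Kq^r(B/\delta)^{O(1)}$, as required. If $z$ is integer, the left side of (1) is an integer in $[0,q2^b)$, so (1) holds for some $\rho$ and some binary $\beta$. By Lemma 2, $\Phi$ is valid.

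Let $g$ satisfy (G) and (B), and let $\ell\ge g$ on $C$. We may assume $t\in[-N',N']^r$, because moving each coordinate of $t$ to the nearest point of $[-N',N']$ preserves (G). Put $\kappa_i=1/(4r(i+1)(i+2))$.

**Claim 1:** *For some shift $\theta$ and all $(i,c)$, the distance from $t_c+\theta$ to $q2^i\mathbb Z$ is at least $q2^i\kappa_i$.*

Since $2B+1$ is odd, the $2B+1$ values of $(t_c+\theta)/(q2^i)$ are equally spaced modulo 1. So at most $2\kappa_i(2B+1)+1$ shifts fail at $(i,c)$. As $\sum_i\kappa_i<1/(4r)$, fewer than $(2B+1)/2+B<2B+1$ shifts fail in total.

Fix this $\theta$ and any $\rho$, and put $C'=\Psi(C_{\theta\rho})$. It suffices to prove $\ell\ge0$ on $\mathcal H(\mathcal H(C'))$. From here on, $y$ denotes a point together with its coordinates $\beta$.

Let $a\in\{0,1\}^B$ consist of the binary digits of the numbers $\lfloor(t_c+\theta)/q\rfloor$. With $d_l$ as in Lemma 2, define the affine functions
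$$J=\sum_ld_l,\qquad M=\sum_l2^{i(l)}d_l.$$

**Claim 2:** *$\ell\ge-RqM$ on $C'$.*

Let $s\in\mathbb Z^r$ be the value of $Uz$ that (1) assigns to $\beta=a$. Then $\|Uz-s\|_1\le qM$ on $C_{\theta\rho}$. Hence $\ell+RqM\ge g(z)+R\|Uz-s\|_1$ there, and (B) applies.

**Claim 3:** *$\ell\ge2J+M/B^3-1$ on $\mathcal H(C')$.*

Put $F=R(\ell+1)/q$. By (G), $F\ge\|Uz-t\|_\infty/q\ge0$ on $C'$.

Let $l=(i,c)$, and suppose that $\beta$ is binary and first differs from $a$ at $l$. For the value of $(Uz)_c$ given by (1), a multiple of $q2^i$ lies between $t_c+\theta$ and $(Uz)_c+\theta$. By Claim 1,
$$(1-2a_l)\big((Uz)_c-t_c\big)\ge q2^i\kappa_i.$$
By linearity this remains true when the entries of $\beta$ after $l$ are fractional. Changing the entries before $l$ changes $(Uz)_c$ by at most $q\sum_{j<l}2^{i(j)}d_j$. Therefore
$$F\ge2^i\kappa_i-\sum_{j<l}2^{i(j)}d_j\qquad\text{at all points of }C'\text{ with }d_l=1.$$

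Let $y\in\mathcal H(C')$ and take $W_l$ from Lemma 2. Since $(1,y)-W_l\in\hat C'$, part (ii) gives
$$F(y)\ge F(W_l)\ge2^i\kappa_i\lambda(W_l)-\delta M(y).$$
With $Y=F(y)+\delta M(y)$, this reads $\lambda(W_l)\le4r(i+1)(i+2)2^{-i}Y$. Each scale has $r$ positions, so the last inequality of (ii) yields
$$d_l(y)\le4r^2Y\sum_{i'\ge i}(i'+1)(i'+2)2^{-i'}\le32r^2(i+1)(i+2)2^{-i}\,Y.$$
Here we used $(i+j+1)(i+j+2)\le(i+1)(i+2)\binom{j+2}2$ and $\sum_{j\ge0}\binom{j+2}22^{-j}=8$.

Summing over $l$ gives $J(y)\le512r^3Y$ and $M(y)\le64B^3Y$. Thus $\delta M(y)\le Y/2$, and so $Y\le2F(y)$. It follows that
$$2J(y)+M(y)/B^3\le2^{12}r^3F(y)=\ell(y)+1,$$
which proves Claim 3.

Finally let $y\in\mathcal H(\mathcal H(C'))$. Apply Lemma 2(i) to the set $\mathcal H(C')\subseteq C'$, and put $Z=(1,y)-W_0$. Then $M(W_0)\le\delta M(y)$, $\ \lambda(Z)\le J(y)$, and $d_l(Z)\ge d_l(y)/2$ for all $l$. Claim 2 for $W_0$ and Claim 3 for $Z$ give
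$$\ell(y)=\ell(W_0)+\ell(Z)\ge-Rq\delta M(y)+J(y)+\frac{M(y)}{2B^3}-J(y)=0.\qquad\square$$

## 3 Three applications

We use Theorem 3 first with a single row, then with several rows, and then recursively.

### 3.1 Gomory Cuts for General Integer Variables

Here $k$ is arbitrary. A row of a simplex tableau of $P$, for a basis that need not be feasible, can be written $z_i=t+s^+-s^-$, where $s^+$ and $s^-$ are nonnegative combinations of the slacks. Suppose $f=t-\lfloor t\rfloor>0$. The *unstrengthened Gomory cut*, which treats the nonbasic variables as continuous, is
$$\frac{s^+}{1-f}+\frac{s^-}{f}\ge1.$$
For a binary variable, all these cuts are implied by a union of two polyhedra. For a general integer variable, they come from up to $2N$ different disjunctions.

**Proposition 4** *There is a polytope $Q$ with $P_I\subseteq Q\subseteq P$ that satisfies all unstrengthened Gomory cuts with $\varepsilon\le f\le1-\varepsilon$ and has an extended formulation of size $km(\varepsilon^{-1}\log N)^{O(1)}$.*

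Proof: On $P$, the left side of the cut minus 1 is at least
$$g(z)=\max\Big\{\frac{z_i-t}{1-f},\ \frac{t-z_i}f\Big\}-1.$$
Let $R=\lceil1/\varepsilon\rceil$. We have $g\ge|z_i-t|-1$. Moreover $g$ is $R$-Lipschitz in $z_i$ and nonnegative when $z_i$ is integer. So (G) and (B) hold with $Uz=z_i$ and $\Psi$ the identity. Intersect the $k$ schemes given by Theorem 3. □

### 3.2 A Fixed Number of Integer Variables

We need the flatness theorem [3, Section VII.8]: if a convex body in a $d$-dimensional Euclidean space contains no point of a lattice $\Lambda$ of full rank, then for some nonzero $u$ in the dual lattice, the function $u^\top z$ varies by at most $d^{5/2}$ on the body. We write $|\cdot|$ for the Euclidean norm.

**Lemma 5** *Let $S\subseteq\mathbb R^k$ be nonempty, compact and convex, at Euclidean distance at least $\varepsilon\in(0,1/2]$ from $\mathbb Z^k$. Let $\Gamma\ge10k^4/\varepsilon$. There is a matrix $U\in\mathbb Z^{r\times k}$, with $1\le r\le k$ and entries bounded by $\Gamma$ in absolute value, such that in the maximum norm $US$ has diameter at most $\Gamma^{k+1}$ and distance at least $\Gamma^{-k}$ from $\mathbb Z^r$.*

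Proof: Put $e=\varepsilon/2$ and $\omega=k^{5/2}$. The set $S'$ of points within distance $e$ of $S$ contains no integer point.

We construct linearly independent integer vectors $u_1,u_2,\dots$, with Gram–Schmidt vectors $u_i^*$. After $r$ steps, let $\pi$ be the orthogonal projection onto their span, let $W$ be its kernel, and put $\Delta_r=\prod_{i\le r}5\omega/(e|u_i^*|)$. We maintain three properties, which are trivial for $r=0$:

- (a) $u_1,\dots,u_r$ is a basis of the lattice $\mathbb Z^k\cap W^\perp$;
- (b) $|u_i^*|\le\omega/e$ and $|u_i|\le\sqrt k\,\omega/e$ for $i\le r$;
- (c) $\pi(S')$ has diameter at most $\Delta_r$.

We stop as soon as $|\pi(z-w)|\ge e/2$ for all $z\in S$ and $w\in\mathbb Z^k$. This does not happen at $r=0$.

Otherwise take $z,w$ with $|\pi(z-w)|<e/2$, and put $p=z-\pi(z-w)\in w+W$. The ball of radius $e/2$ around $p$ lies in $S'$. In particular $p\ne w$, so $W\ne\{0\}$.

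Apply the flatness theorem to $S'\cap(w+W)$ and the translate by $w$ of the lattice $\mathbb Z^k\cap W$. The dual of this lattice is the orthogonal projection of $\mathbb Z^k$ on $W$. We obtain a primitive vector $u^*$ of that projection along which $S'\cap(w+W)$ has width at most $\omega$. The ball around $p$ shows that $|u^*|\le\omega/e$.

Lift $u^*$ to $u_{r+1}\in\mathbb Z^k$. Subtract an integer combination of $u_1,\dots,u_r$ so that its coefficients on $u_1^*,\dots,u_r^*$ lie in $[-1/2,1/2]$. Then (b) holds, and (a) holds because $u^*$ is primitive.

For (c), put $\mu=e/(4\Delta_r)\le1/4$. For $y\in S'$, the point
$$p+\mu\big(y-p-\pi(y-p)\big)=\mu y+(1-\mu)\Big(p-\frac{\mu}{1-\mu}\pi(y-p)\Big)$$
lies in $S'\cap(w+W)$, since the last bracket lies in the ball around $p$. Hence $S'$ has width at most $\omega/\mu$ along $u^*$. The new projection of $S'$ therefore has diameter at most $\Delta_r+4\omega\Delta_r/(e|u^*|)\le\Delta_{r+1}$.

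The process stops with $1\le r\le k$. Let $U$ have rows $u_1,\dots,u_r$. By (b), its operator norm is at most $k\omega/e\le\Gamma$. The product of its singular values is $\prod_i|u_i^*|=\sqrt{\det UU^\top}\ge1$. So $\Delta_r\le\Gamma^k$, and $US$ has diameter at most $\Gamma^{k+1}$.

The smallest singular value is at least $\Gamma^{1-k}$, and $U\mathbb Z^k=\mathbb Z^r$ by (a). By the stopping rule, the distance from $US$ to $\mathbb Z^r$ is at least $\Gamma^{1-k}e/(2\sqrt k)\ge\Gamma^{-k}$. □

**Remark 6** *Let $g$ be convex, with minimum $-1/2$ attained at $z^*$. If $S$ and $U$ are as in Lemma 5 and $S\supseteq\{z:g(z)\le-1/4\}$, then (G) holds with $t=Uz^*$ for every $R\ge4\Gamma^{k+1}$.*

Indeed, let $g(z)$ be finite and put $\mu=1/(4(g(z)+1))$. By convexity $z^*+\mu(z-z^*)\in S$, so $\mu\|Uz-t\|_\infty\le\Gamma^{k+1}$.

**Theorem 7** *Let $0<\varepsilon\le1/2$. There is a valid scheme $\Phi$ of size $(k/\varepsilon)^{O(k^2)}(\log N)^{O(1)}$ such that*
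$$P_I\subseteq\Phi(P)\subseteq P_\varepsilon$$
*for every $n$ and every nonempty compact convex set $P\subseteq[-N,N]^k\times\mathbb R^n$. If $P$ is a polytope with $m$ inequalities, then $\Phi(P)$ has an extended formulation of size $m(k/\varepsilon)^{O(k^2)}(\log N)^{O(1)}$.*

Proof: Put $\Gamma=\lceil10k^4/\varepsilon\rceil$, $R=4\Gamma^{k+1}$ and $N'=k\Gamma N$. There are at most $k(2\Gamma+1)^{k^2}$ integer matrices $U$ with at most $k$ rows and entries bounded by $\Gamma$. Let $\Phi$ be the intersection, over all of them, of the schemes of Theorem 3 with $\Psi$ the identity. It is valid and has the stated size.

The set $P_\varepsilon$ is compact and convex. So it suffices to show that every affine function $\ell$ that is nonnegative on $P_\varepsilon$ is nonnegative on $\Phi(P)$. (If $P_\varepsilon$ is empty, this includes the negative constants.) We may assume that $\ell$ is negative somewhere on $P$, and scale it so that its minimum is $-1/2$.

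Consider the convex function
$$g(z)=\min\{\ell(z,x):(z,x)\in P\},\tag{2}$$
and let $S$ be the closure of $\{z:g(z)<0\}$. Since $\ell\ge0$ on $P_\varepsilon$, the set $S$ is at distance at least $\varepsilon$ from $\mathbb Z^k$. Take $U$ from Lemma 5.

Property (G) holds by Remark 6. If $g(z)<0$ and $s\in\mathbb Z^r$, then $R\|Uz-s\|_1\ge R\Gamma^{-k}\ge1$. So $g(z)+R\|Uz-s\|_1$ is nonnegative everywhere, and (B) holds. Hence $\Phi$ certifies $g$, and $\ell\ge0$ on $\Phi(P)$. □

The scheme uses $P$ only through copies of $\hat P$. It therefore turns a second-order cone or semidefinite description of a compact set $P$ into a description of the same kind. For rational polyhedra, boundedness can be dropped.

**Proposition 8** *Let $P$ be a rational polyhedron with $k$ integer variables, given by a system of encoding length $\phi$. For $0<\varepsilon\le1/2$, there is a polyhedron $Q$ with $P_I\subseteq Q\subseteq P_\varepsilon$ that has an extended formulation of size $(k/\varepsilon)^{O(k^2)}\phi^{O(1)}$.*

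Proof: Assume $P\ne\emptyset$. There is an $N$ with $\log N=\phi^{O(1)}$ such that $T=P\cap[-N,N]^{k+n}$ is nonempty and $P_I\subseteq T_I+\operatorname{rec}(P)$; see the proof of Lemma 2 in [10]. Put $Q=\Phi(T)+\operatorname{rec}(P)$. The recession cone is generated by integer vectors, and adding one of them does not change the distance from $z$ to $\mathbb Z^k$. Hence $Q\subseteq P_\varepsilon+\operatorname{rec}(P)=P_\varepsilon$. □

### 3.3 Exact Formulations for Bounded Denominators

A point $z$ has *denominator at most $D$* if $dz\in\mathbb Z^k$ for some integer $1\le d\le D$. A polytope $P$ has *denominators at most $D$* if this holds for the $z$-part of every vertex of every polytope $P\cap\{z\in w+[0,1]^k\}$ with $w\in\mathbb Z^k$.

No condition is placed on the continuous coordinates or on subdeterminants. For instance, $D=2$ if the right-hand side is integer and the matrix has entries $0,\pm1$ with at most two nonzeros in each row. For $k=1$, only the vertices of $P$ itself need to be checked, and Example 3 of [10] has $D=2$.

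**Theorem 9** *Let $k$ be fixed. If a polytope $P\subseteq[-N,N]^k\times\mathbb R^n$ with $m$ inequalities has denominators at most $D$, then $P_I$ has an extended formulation whose size is $m$ times a polynomial in $D$ and $\log N$.*

Proof: Assume $P\ne\emptyset$. Call a convex function *$\Gamma$-regular* if its domain is a finite union of polytopes, called *cells*, such that the function is affine on each cell and each cell is defined by an integer system with left-hand coefficients bounded by $\Gamma$. By subdividing, we may assume that each cell lies in an integer unit cube. By Cramer's rule, the vertices of the cells have denominator at most $(k\Gamma)^k$.

Put
$$\Gamma_0=(kD)^k,\qquad D_i=(k\Gamma_i)^k,\qquad\Gamma_{i+1}=20k^5D_i,\qquad R=\max\{D_{k+1},\,4\Gamma_{k+1}^{k+1}\}.$$
For fixed $k$, these numbers, up to index $k+1$, are polynomial in $D$.

For $0\le i\le k+1$, let $\mathcal G_i$ be the class of $\Gamma_i$-regular functions $g$ such that:

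- $g\ge0$ at all integer points;
- for some affine subspace $E$ of dimension at most $k-i$, empty if $i=k+1$, we have $g\ge0$ at all points outside $E$ with denominator at most $D_{k+1}$.

**Claim 1:** *If an affine function $\ell$ is nonnegative on $P_I$, then the function (2) belongs to $\mathcal G_0$.*

Take $E=\mathbb R^k$. Only regularity needs proof. In each unit cube, the domain of $g$ is covered by simplices on which $g$ is affine and whose vertices have denominator at most $D$. Translate the cube to $[0,1]^k$. The vertices of a simplex then give linearly independent integer vectors $(d,dz)$ with entries at most $D$. Complete them with unit vectors to a nonsingular matrix of order $k+1$. Its adjugate describes the simplex with integer coefficients bounded by $k!\,D^k\le\Gamma_0$.

Let $\Phi_{k+1}$ be the identity. For $i=k,\dots,0$, let $\Phi_i$ be the intersection of the schemes of Theorem 3 with $\Psi=\Phi_{i+1}$, over all integer matrices $U$ with at most $k$ rows and entries bounded by $\Gamma_{i+1}$. For fixed $k$, the size of $\Phi_0$ is polynomial in $D$ and $\log N$.

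**Claim 2:** *$\Phi_i$ certifies every $g\in\mathcal G_i$.*

The minimum of $g$ is attained at a vertex $z^*$ of a cell. If it is nonnegative there is nothing to prove, and this is always the case for $i=k+1$. Otherwise $z^*\in E$, and we scale $g$ so that $g(z^*)=-1/2$. Let $S=\{z:g(z)\le-1/4\}$.

Suppose $z\in S$, $w\in\mathbb Z^k$ and $\|z-w\|_\infty<1$. Take a cell containing $z$. Then $w$ is a vertex of the unit cube containing this cell, so $\|\cdot-w\|_1$ is affine on the cell. The inequality $g\ge-\frac12D_i\|\cdot-w\|_1$ holds at every vertex of the cell, and hence at $z$. Thus $\|z-w\|_1\ge1/(2D_i)$, and $S$ has Euclidean distance at least $1/(2kD_i)$ from $\mathbb Z^k$.

Lemma 5 with $\Gamma=\Gamma_{i+1}$ now gives a matrix $U$, and (G) holds by Remark 6.

For $s\in\mathbb Z^r$, let $g'(z)=g(z)+R\|Uz-s\|_1$. This function is $\Gamma_{i+1}$-regular and at least $g$. If $z$ has denominator at most $D_{k+1}$ and $Uz\ne s$, then $R\|Uz-s\|_1\ge1$, so $g'(z)\ge0$. Thus for $g'$ we may replace $E$ by $E\cap\{z:Uz=s\}$. This subspace misses $z^*$, because $Uz^*\notin\mathbb Z^r$, so its dimension is smaller. Hence $g'\in\mathcal G_{i+1}$, and (B) holds by backward induction on $i$.

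By the two claims, every inequality valid for $P_I$ is valid for $\Phi_0(P)$. Since $\Phi_0$ is valid, $\Phi_0(P)=P_I$. □

## 4 Two lower bounds

The sizes of the formulations in [8] depend only on the dimensions of the constraint matrix. For general sets this is impossible, even with one integer variable and a constant tolerance.

We use the following theorem of Hrubeš and Talebanfard [11]: there are sets $S\subseteq\{0,1\}^n$ such that every extended formulation of every polytope $Q'$ with $Q'\cap\{0,1\}^n=S$ has at least $2^{(1-o(1))n/3}$ inequalities.

**Proposition 10** *For every $n$ there is a polytope $P$ with $k=1$ and $\log N=O(n4^n)$, defined by $2n$ inequalities and one equation, such that every extended formulation of a set $Q$ with $P_I\subseteq Q\subseteq P_{1/4}$ has size at least $2^{(1-o(1))n/3}\ge(\log N)^{1/6-o(1)}$.*

Proof: Take $S$ as above and put $F=(2^n)!$. The numbers $D_u=1+F(1+\sum_i2^{i-1}u_i)$, for $u\in\{0,1\}^n$, are odd and pairwise coprime. By the Chinese remainder theorem, there is an integer $N\ge2$ with $\log N=O(n4^n)$ that is congruent modulo $D_u$ to $0$ for $u\in S$, and to $(D_u-1)/2$ for $u\notin S$. Let
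$$P=\Big\{(z,x):\ 0\le x_i\le z\ \text{ for } i=1,\dots,n,\quad(1+F)z+F\sum_i2^{i-1}x_i=N\Big\}.$$

Its vertices are the points $(N/D_u)(1,u)$. The first coordinate is integer if $u\in S$, and at distance at least $1/3$ from $\mathbb Z$ otherwise. So $Q$ contains exactly the vertices with $u\in S$. The polytope $Q'=\{x/z:(z,x)\in Q\}$ therefore satisfies $Q'\cap\{0,1\}^n=S$. Homogenizing a formulation of $Q$ and setting $z=1$ gives a formulation of $Q'$ with one more inequality. □

The second bound concerns schemes only. It shows that they can neither dispense with the tolerance nor depend polylogarithmically on $1/\varepsilon$.

**Proposition 11** *Let $k=1$ and $0<\varepsilon\le1/4$. If a valid scheme of size $K$ satisfies $\Psi(P)\subseteq P_\varepsilon$ for every polygon $P\subseteq[0,N]\times\mathbb R$, then $K\ge\min\{\sqrt N,1/\varepsilon\}/17$.*

Proof: Apply the scheme to the single point $(j,0)$, for $j=1,\dots,N$. This gives masses $\mu_h(j)\ge0$ for its vectors $w^h$. The coordinate $x$ enters only through the vector equations. So for every real $x$, the values $y=(j,x)$ and $w^h=\mu_h(j)(1,j,x)$ extend to a solution of all the constraints other than the memberships.

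For $i=1,\dots,N$, put $t=i-2\varepsilon$ and
$$P=\{(z,x):0\le z\le N,\ \max\{0,z-t\}\le x\le2N\}.$$
The function $\ell=x-\frac{\varepsilon}{1-2\varepsilon}(z-i+1-\varepsilon)$ is nonnegative on $P_\varepsilon$, and hence on $\Psi(P)$. By Farkas' lemma, $\ell\ge0$ is a combination of the constraints defining $\Psi(P)$. Let $a_{ih},b_{ih}\ge0$ be the multipliers of $x\ge0$ and $x\ge z-t$ in the $h$-th copy of $\hat P$. Evaluating at the solutions above gives
$$\ell(j,x)\ge A_{ij}\,x+B_{ij}\,(x-j+t)\qquad\text{for all }x\le2N,$$
where $A_{ij}=\sum_ha_{ih}\mu_h(j)$ and $B_{ij}=\sum_hb_{ih}\mu_h(j)$. The matrix $(B_{ij})$ is nonnegative and has rank at most $K$. We now choose $x$.

- Letting $x\to-\infty$ gives $A_{ij}+B_{ij}\ge1$.
- For $j=i$, the value $x=2\varepsilon$ gives $A_{ii}\le1/2$, so $B_{ii}\ge1/2$.
- For $j<i$, the value $x=0$ gives $B_{ij}\le2\varepsilon$.
- For $j>i$, the value $x=2N$ gives $B_{ij}\le2$.

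The symmetric matrix with entries $B_{ij}B_{ji}/(B_{ii}B_{jj})$ thus has rank at most $K^2$, unit diagonal, and off-diagonal entries in $[0,16\varepsilon]$. Its rank is at least its squared trace divided by the sum of its squared entries. Hence $K^2\ge N/(1+256\varepsilon^2N)$, and the bound follows. □
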